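# A DIMENSION-COUNTING PROOF OF RANK-ONE OPTIMALITY IN ROBUST TRANSMIT DESIGN FOR SECRECY AND ENERGY HARVESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a multi-antenna transmitter sends a secret message to a single-antenna receiver over a known channel, and also powers several multi-antenna energy receivers whose channels are known up to a bounded error. Li, Ma and So studied the joint design of the information and artificial noise (AN) covariances in this setting. Their main theorem says that a relaxation of the design problem, when feasible, has an optimal information covariance of rank at most one, which can be found by power minimization. We prove the full theorem by counting dimensions. A covariance of rank two or more has a direction in its range that the intended receiver cannot hear, and a little power in that direction can be reassigned to the AN. The proof needs neither Lagrange multipliers nor a formula for the rank-one solution. It also removes the constraint qualification assumed in the original proof.

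***Index Terms*—** Physical-layer security, energy harvesting, semidefinite relaxation, rank-one solution

## 1. INTRODUCTION

A radio signal can deliver data to one terminal and energy to others [2]. This creates a security problem, since an energy receiver (ER) may try to decode the message meant for the information receiver (IR). Artificial noise (AN) [3] is a natural remedy, because it jams the ERs while supplying them with power [4]. Li, Ma and So [1] considered the resulting secrecy rate maximization problem for one single-antenna IR with a known channel and several multi-antenna ERs with norm-bounded channel errors. They reduced it to a line search over a family of relaxed problems. The reduction is exact because of their Theorem 1: each feasible relaxed problem has an optimal information covariance $\mathbf W$ of rank at most one, obtained by minimizing $\mathrm{Tr}(\mathbf W)$ over its optimal solutions.

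In this work, we give a one-paragraph proof of the rank bound. If $\mathbf W$ has rank at least two, its range contains a nonzero vector orthogonal to the IR's channel $\mathbf h$. Moving a little power along this vector from the message to the AN preserves optimality and lowers $\mathrm{Tr}(\mathbf W)$. Together with compactness, this proves the theorem under its stated hypothesis of feasibility.

Earlier proofs for such designs are of two kinds. The first kind uses duality. The proof in [1], like that of its predecessor [5], passes through a power minimization problem. It then examines the Karush-Kuhn-Tucker (KKT) conditions under an assumed constraint qualification. Liu, Zhang and Chua [4, Prop. 4.1] use an optimal dual solution to identify components of $\mathbf W$ that can be transferred to the AN; see also [6]. The second kind, the simplest that we know of, replaces $\mathbf W$ by $\mathbf W\mathbf h\mathbf h^H\mathbf W/(\mathbf h^H\mathbf W\mathbf h)$ and transfers the remainder. This construction appears in Liu et al. [7, Thm. 1], was applied to secrecy by Ren et al. [8, 9], and remains in use [10]. The idea of transferring power to the AN is therefore not ours. Perturbing a matrix within its range after a dimension count is also familiar from rank reduction for semidefinite programs [11, 12], where the rank bound grows with the number of constraints. Our contribution is to combine the two ideas: a transfer to the AN has to satisfy only one linear equation, however many ERs there are. Section 4 compares the proofs.

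## 2. SYSTEM MODEL AND PROBLEM STATEMENT

We use the model of [1]. A transmitter with $N_t$ antennas sends the sum of an information signal and an independent AN signal. Both are zero-mean complex Gaussian, with covariances $\mathbf W\succeq\mathbf 0$ and $\mathbf\Sigma\succeq\mathbf 0$. The IR has channel $\mathbf h\in\mathbb C^{N_t}$ and noise power $\sigma_{\rm IR}^2>0$, so its signal-to-interference-plus-noise ratio is

$$\gamma(\mathbf W,\mathbf\Sigma)=\frac{\mathbf h^H\mathbf W\mathbf h}{\sigma_{\rm IR}^2+\mathbf h^H\mathbf\Sigma\mathbf h}. \tag{1}$$

For $k=1,\dots,K$, ER $k$ has channel $\mathbf G_k\in\mathbb C^{N_t\times N_{e,k}}$, noise power $\sigma_{e,k}^2>0$, harvesting efficiency $\zeta_k\in(0,1)$ and energy demand $\eta_k>0$. The rate leaked to it is

$$C_{e,k}=\log\det\big(\mathbf I+(\sigma_{e,k}^2\mathbf I+\mathbf G_k^H\mathbf\Sigma\mathbf G_k)^{-1}\mathbf G_k^H\mathbf W\mathbf G_k\big). \tag{2}$$

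The power budget is $P>0$. There may also be covariance constraints, such as per-antenna power limits, with weight matrices $\mathbf\Phi_l$ and bounds $\rho_l\ge0$ for $l=1,\dots,L$. The transmitter knows $\mathbf h$, but knows only that $\mathbf G_k$ and $\mathbf\Phi_l$ lie in

$$\mathcal B_k=\{\mathbf G:\|\mathbf G-\bar{\mathbf G}_k\|_F\le\epsilon_k\},\qquad \mathbf\Xi_l=\{\mathbf\Phi\succeq\mathbf 0:\|\mathbf\Phi-\bar{\mathbf\Phi}_l\|_F\le\delta_l\}, \tag{3}$$

where $\epsilon_k,\delta_l\ge0$ and $\bar{\mathbf\Phi}_l\succeq\mathbf 0$. The worst-case secrecy rate maximization problem is

$$\max_{\mathbf W,\mathbf\Sigma}\ \ \log(1+\gamma(\mathbf W,\mathbf\Sigma))-\max_k\max_{\mathbf G_k\in\mathcal B_k}C_{e,k} \tag{4a}$$

$$\text{s.t. }\ \zeta_k\mathrm{Tr}(\mathbf G_k^H(\mathbf W+\mathbf\Sigma)\mathbf G_k)\ge\eta_k,\quad\forall\,\mathbf G_k\in\mathcal B_k,\ \forall k, \tag{4b}$$

$$\mathrm{Tr}(\mathbf W+\mathbf\Sigma)\le P,\quad\mathbf W\succeq\mathbf 0,\quad\mathbf\Sigma\succeq\mathbf 0, \tag{4c}$$

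$$\mathrm{Tr}(\mathbf\Phi_l(\mathbf W+\mathbf\Sigma))\le\rho_l,\quad\forall\,\mathbf\Phi_l\in\mathbf\Xi_l,\ \forall l. \tag{4d}$$

## 3. A DIMENSION-COUNTING APPROACH TO TIGHTNESS

We first recall the relaxation of [1], and then prove that it has a solution of rank at most one.

### 3.1. The Inner Problem and Its Relaxation

Fix $\tau\in(0,1]$. Capping the leakage at $\log(1/\tau)$ gives the inner problem

$$\Gamma(\tau)=\max_{\mathbf W,\mathbf\Sigma}\ \gamma(\mathbf W,\mathbf\Sigma)\quad\text{s.t. (4b)–(4d)},\quad C_{e,k}\le\log(1/\tau),\ \ \forall\,\mathbf G_k\in\mathcal B_k,\ \forall k. \tag{5}$$

Problem (4) amounts to maximizing $\log(1+\Gamma(\tau))+\log\tau$ over $\tau$. To relax (5), put $\beta=\tau^{-1}-1$, $\mathbf E_k=[\bar{\mathbf G}_k,\ \mathbf I]$ and $\bar{\mathbf g}_k=\mathrm{vec}(\bar{\mathbf G}_k)$. With auxiliary scalars $t_k$ and $\xi_k$, define

$$\mathbf T_k=\mathbf E_k^H(\beta\mathbf\Sigma-\mathbf W)\mathbf E_k+\mathrm{Diag}\big((\beta\sigma_{e,k}^2-t_k)\mathbf I,\ (t_k/\epsilon_k^2)\mathbf I\big), \tag{6a}$$

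$$\mathbf F_k=[\mathbf I,\ \bar{\mathbf g}_k]^H\big(\mathbf I\otimes(\mathbf W+\mathbf\Sigma)\big)[\mathbf I,\ \bar{\mathbf g}_k]+\mathrm{Diag}\big(\xi_k\mathbf I,\ -\eta_k/\zeta_k-\xi_k\epsilon_k^2\big). \tag{6b}$$

These formulas are for $\epsilon_k>0$. If $\epsilon_k=0$, we use the nominal constraints instead. That is, we fix $t_k=\xi_k=0$ and take $\mathbf E_k=\bar{\mathbf G}_k$, $\mathbf T_k=\mathbf E_k^H(\beta\mathbf\Sigma-\mathbf W)\mathbf E_k+\beta\sigma_{e,k}^2\mathbf I$ and $\mathbf F_k=\mathrm{Tr}(\bar{\mathbf G}_k^H(\mathbf W+\mathbf\Sigma)\bar{\mathbf G}_k)-\eta_k/\zeta_k$.

The relaxation, which is problem (17) of [1], reads

$$\hat\Gamma(\tau)=\max_{\mathbf W,\mathbf\Sigma,\{t_k,\xi_k\}}\ \gamma(\mathbf W,\mathbf\Sigma) \tag{7a}$$

$$\text{s.t. }\ \mathbf T_k\succeq\mathbf 0,\quad t_k\ge0,\quad\forall k, \tag{7b}$$

$$\mathbf F_k\succeq\mathbf 0,\quad\xi_k\ge0,\quad\forall k, \tag{7c}$$

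$$\mathrm{Tr}(\mathbf W+\mathbf\Sigma)\le P,\quad\mathbf W\succeq\mathbf 0,\quad\mathbf\Sigma\succeq\mathbf 0, \tag{7d}$$

$$\mathrm{Tr}(\bar{\mathbf\Phi}_l(\mathbf W+\mathbf\Sigma))+\delta_l\|\mathbf W+\mathbf\Sigma\|_F\le\rho_l,\quad\forall l. \tag{7e}$$

### 3.2. Rank-One Optimality for the Relaxation (7)

Assume that (7) is feasible. The associated power minimization problem, which is problem (20) of [1], is

$$\min_{\mathbf W,\mathbf\Sigma,\{t_k,\xi_k\}}\ \mathrm{Tr}(\mathbf W)\quad\text{s.t. }\ \gamma(\mathbf W,\mathbf\Sigma)\ge\hat\Gamma(\tau),\quad\text{(7b)–(7e)}. \tag{8}$$

It has the following two properties.

**Property 1.** *Problem* (8) *has an optimal solution, and its feasible points are exactly the optimal solutions of* (7).

**Property 2.** *At any optimal solution of* (8), $\mathrm{rank}(\mathbf W)\le1$.

*Proof of Property 1.* The feasible set of (7) is closed. It is also bounded: (7d) bounds $\mathbf W$ and $\mathbf\Sigma$, and for $\epsilon_k>0$ the nonnegativity of the first diagonal entry of $\mathbf T_k$ and of the last diagonal entry of $\mathbf F_k$ bounds $t_k$ and $\xi_k$. Hence the maximizers of the continuous function $\gamma$ form a nonempty compact set. This is the feasible set of (8), and the trace attains its minimum on it. ∎

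*Proof of Property 2.* Suppose that $\mathrm{rank}(\mathbf W)\ge2$. Then the single linear equation $\mathbf h^H\mathbf v=0$ has a solution $\mathbf v\ne\mathbf 0$ in the range of $\mathbf W$. Since $\mathbf W$ is positive definite on its range, we can shrink $\mathbf v$ so that $\mathbf v\mathbf v^H\preceq\mathbf W$ (take $\|\mathbf v\|^2$ no larger than the least positive eigenvalue of $\mathbf W$). Keep all $t_k$ and $\xi_k$, and make the change

$$(\mathbf W,\ \mathbf\Sigma)\ \longmapsto\ (\mathbf W-\mathbf v\mathbf v^H,\ \mathbf\Sigma+\mathbf v\mathbf v^H). \tag{9}$$

Both matrices remain positive semidefinite. Their sum is unchanged, so (7c)–(7e) still hold. Each $\mathbf T_k$ increases by $\tau^{-1}\mathbf E_k^H\mathbf v\mathbf v^H\mathbf E_k\succeq\mathbf 0$, so (7b) still holds. Finally, $\gamma$ is unchanged because $\mathbf h^H\mathbf v=0$. The new point is thus feasible for (8), and its objective value is smaller by $\|\mathbf v\|^2>0$. This contradicts optimality. ∎

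The two properties together prove Theorem 1 of [1].

**Theorem 1.** *In the setting of Sec. 2, let $\tau\in(0,1]$ and let* (7) *be feasible. Then* (8) *has an optimal solution, and every such solution is optimal for* (7) *and satisfies $\mathrm{rank}(\mathbf W)\le1$.*

The tightness of the relaxation is a consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\hat\Gamma(\tau)=\Gamma(\tau)$, and the pair $(\mathbf W,\mathbf\Sigma)$ in any optimal solution of* (8) *is optimal for* (5).

To deduce the corollary, one compares the constraints of (5) and (7). This comparison plays no part in the proof of Theorem 1, and we give it in the Appendix.

*Remark* 1. The constraint qualification assumed in [1] cannot be supplied by Slater's condition when $\mathbf h\ne\mathbf 0$. Indeed, suppose that a feasible point of (8) had $\mathbf\Sigma\succ\mathbf 0$ and $\mathbf T_k\succ\mathbf 0$ for all $k$. Moving a small positive multiple of $\mathbf h\mathbf h^H$ from $\mathbf\Sigma$ to $\mathbf W$ would preserve (7b)–(7e) and raise $\gamma$ above $\hat\Gamma(\tau)$, which is impossible. The proof above does not depend on the existence of multipliers.

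*Remark* 2. It is noted in [1, Remark 2] that the total power objective $\mathrm{Tr}(\mathbf W+\mathbf\Sigma)$ of [5] may fail to give the rank bound when energy constraints are present. The change (9) explains the difference: it lowers $\mathrm{Tr}(\mathbf W)$ but leaves the total power fixed.

## 4. COMPARISON AND CONCLUSIONS

The proof in [1] introduces seven families of multipliers and differentiates the Lagrangian in both $\mathbf W$ and $\mathbf\Sigma$. It subtracts the two stationarity equations, applies complementary slackness, and inverts a matrix built from the multipliers. None of these steps is needed here.

The closer comparison is with the closed-form construction of [7–9]. Those papers treat other design problems, but their argument adapts to Theorem 1. Apart from the existence of optimal solutions, it takes five steps:

1. Introduce $\mathbf W'=\mathbf W\mathbf h\mathbf h^H\mathbf W/(\mathbf h^H\mathbf W\mathbf h)$, treating the case $\mathbf h^H\mathbf W\mathbf h=0$ separately.
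2. Verify that $\mathbf h^H\mathbf W'\mathbf h=\mathbf h^H\mathbf W\mathbf h$.
3. Prove that $\mathbf W'\preceq\mathbf W$, by factoring $\mathbf W$ and applying the Cauchy-Schwarz inequality [8, App. A].
4. Check the constraints after transferring $\mathbf W-\mathbf W'$ to the AN.
5. Compare traces to obtain the assertion about (8).

Our proof keeps the last two steps and replaces the first three by the choice of $\mathbf v$. The saving is possible because a rank-one matrix never has to be produced. An arbitrarily small improvement already contradicts minimality, so there is no formula to find, no sharp matrix inequality to prove, and no degenerate case. The gain over this already short argument is naturally smaller than the gain over [1]. For computation the closed form remains preferable, since it avoids solving (8).

In summary, the rank bound follows from two features of the problem. Relabeling signal power as AN harms none of the leakage, energy or power constraints, and a single-antenna IR with a known channel hears only one dimension.

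## 5. APPENDIX

We prove Corollary 1. The constraint reformulations below are those of [1], which draws on [5, Prop. 1] and [13]. We rederive them for completeness from the standard $\mathcal S$-lemma [14], in the following form.

*Let $\mathbf A$ and $\mathbf B$ be Hermitian, with $\mathbf z_0^H\mathbf B\mathbf z_0>0$ for some $\mathbf z_0$. Then $\mathbf z^H\mathbf A\mathbf z\ge0$ for all $\mathbf z$ with $\mathbf z^H\mathbf B\mathbf z\ge0$ if and only if $\mathbf A-t\mathbf B\succeq\mathbf 0$ for some $t\ge0$.*

The complex statement follows from the real one by identifying $\mathbb C^n$ with $\mathbb R^{2n}$. Fix $\mathbf W,\mathbf\Sigma\succeq\mathbf 0$ and write $\mathbf S=\mathbf W+\mathbf\Sigma$.

*Covariance constraints.* On $\mathbf\Xi_l$ we have $\mathrm{Tr}(\mathbf\Phi\mathbf S)\le\mathrm{Tr}(\bar{\mathbf\Phi}_l\mathbf S)+\delta_l\|\mathbf S\|_F$. Equality is trivial if $\mathbf S=\mathbf 0$, and otherwise holds at $\bar{\mathbf\Phi}_l+\delta_l\mathbf S/\|\mathbf S\|_F\in\mathbf\Xi_l$. Thus (4d) is equivalent to (7e).

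*Energy constraints.* Let $\epsilon_k>0$. After vectorizing and homogenizing, the $k$th constraint in (4b) says that

$$(\mathbf d+c\bar{\mathbf g}_k)^H(\mathbf I\otimes\mathbf S)(\mathbf d+c\bar{\mathbf g}_k)-|c|^2\eta_k/\zeta_k\ge0\quad\text{whenever}\quad\epsilon_k^2|c|^2-\|\mathbf d\|^2\ge0.$$

By the $\mathcal S$-lemma in $(\mathbf d,c)$, this holds if and only if $\mathbf F_k\succeq\mathbf 0$ for some $\xi_k\ge0$. For $\epsilon_k=0$, the equivalence holds by definition.

*Leakage constraints.* Put $\mathbf N=\sigma_{e,k}^2\mathbf I+\mathbf G_k^H\mathbf\Sigma\mathbf G_k$ and $\mathbf X=\mathbf N^{-1/2}\mathbf G_k^H\mathbf W\mathbf G_k\mathbf N^{-1/2}\succeq\mathbf 0$. Then

$$C_{e,k}=\log\det(\mathbf I+\mathbf X)\ge\log(1+\lambda_{\max}(\mathbf X)),$$

with equality if $\mathrm{rank}(\mathbf W)\le1$. Also, $\lambda_{\max}(\mathbf X)\le\beta$ means that $\mathbf G_k^H\mathbf W\mathbf G_k\preceq\beta\mathbf N$. Hence the $k$th leakage constraint in (5) implies

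$$\beta\sigma_{e,k}^2\mathbf I+\mathbf G_k^H(\beta\mathbf\Sigma-\mathbf W)\mathbf G_k\succeq\mathbf 0,\quad\forall\,\mathbf G_k\in\mathcal B_k, \tag{10}$$

and is equivalent to (10) if $\mathrm{rank}(\mathbf W)\le1$.

For $\epsilon_k=0$, (10) is the condition $\mathbf T_k\succeq\mathbf 0$. Now let $\epsilon_k>0$ and fix $\mathbf x\ne\mathbf 0$. As $\mathbf G_k$ ranges over $\mathcal B_k$, the vector $\mathbf d=(\mathbf G_k-\bar{\mathbf G}_k)\mathbf x$ ranges over the ball $\|\mathbf d\|\le\epsilon_k\|\mathbf x\|$; a given $\mathbf d$ is reached at $\mathbf G_k=\bar{\mathbf G}_k+\mathbf d\mathbf x^H/\|\mathbf x\|^2$. So (10) says that

$$\beta\sigma_{e,k}^2\|\mathbf x\|^2+(\bar{\mathbf G}_k\mathbf x+\mathbf d)^H(\beta\mathbf\Sigma-\mathbf W)(\bar{\mathbf G}_k\mathbf x+\mathbf d)\ge0\quad\text{whenever}\quad\|\mathbf x\|^2-\|\mathbf d\|^2/\epsilon_k^2\ge0.$$

By the $\mathcal S$-lemma in $(\mathbf x,\mathbf d)$, this holds if and only if $\mathbf T_k\succeq\mathbf 0$ for some $t_k\ge0$.

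We have shown that every feasible pair of (5) extends to a feasible point of (7), so $\Gamma(\tau)\le\hat\Gamma(\tau)$. Conversely, every feasible point of (7) with $\mathrm{rank}(\mathbf W)\le1$ gives a feasible pair of (5). By Theorem 1, (8) has optimal solutions, and each is such a point with $\gamma=\hat\Gamma(\tau)$. This proves the corollary. ∎

## 6. REFERENCES

[1] Q. Li, W.-K. Ma, and A. M.-C. So, "Robust artificial noise-aided transmit optimization for achieving secrecy and energy harvesting," in *Proc. IEEE ICASSP*, 2014.

[2] R. Zhang and C. K. Ho, "MIMO broadcasting for simultaneous wireless information and power transfer," *IEEE Trans. Wireless Commun.*, vol. 12, no. 5, pp. 1989–2001, 2013.

[3] R. Negi and S. Goel, "Secret communication using artificial noise," in *Proc. IEEE Veh. Technol. Conf.*, 2005.

[4] L. Liu, R. Zhang, and K.-C. Chua, "Secrecy wireless information and power transfer with MISO beamforming," *IEEE Trans. Signal Process.*, vol. 62, 2014; arXiv:1307.6110.

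[5] Q. Li and W.-K. Ma, "Spatially selective artificial-noise aided transmit optimization for MISO multi-Eves secrecy rate maximization," *IEEE Trans. Signal Process.*, vol. 61, no. 10, pp. 2704–2717, 2013.

[6] D. W. K. Ng, E. S. Lo, and R. Schober, "Robust beamforming for secure communication in systems with wireless information and power transfer," arXiv:1311.2507, 2013.

[7] X. Liu, T. Huang, N. Shlezinger, Y. Liu, J. Zhou, and Y. C. Eldar, "Joint transmit beamforming for multiuser MIMO communications and MIMO radar," *IEEE Trans. Signal Process.*, vol. 68, pp. 3929–3944, 2020.

[8] Z. Ren, L. Qiu, and J. Xu, "Optimal transmit beamforming for secrecy integrated sensing and communication," in *Proc. IEEE ICC*, 2022; arXiv:2110.12945.

[9] Z. Ren, L. Qiu, J. Xu, and D. W. K. Ng, "Robust transmit beamforming for secure integrated sensing and communication," arXiv:2207.13863, 2022.

[10] Y. Li, J. Wang, B. Zheng, M. Zeng, and X. Wang, "Rotatable antenna enabled secure wireless information and power transfer," arXiv:2611.41141, 2026.

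[11] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, no. 2, pp. 339–358, 1998.

[12] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, pp. 664–678, 2010.

[13] Z.-Q. Luo, J. F. Sturm, and S. Zhang, "Multivariate nonnegative quadratic mappings," *SIAM J. Optim.*, vol. 14, no. 4, pp. 1140–1162, 2004.

[14] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Review*, vol. 49, no. 3, pp. 371–418, 2007.
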